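# ON THE RADIUS OF CONVERGENCE THAT A NEWTON-TYPE METHOD INHERITS FROM NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare Newton's method (NM) and the two-step Newton-type method (NTM) on one and the same equation. Suppose that a Newton step reduces every error $r<R$ to at most $r^2/R$, and that the derivative satisfies an affine invariant Lipschitz condition with constant $L$. In every real Banach space of dimension at least two, the optimal radius of convergence of (NTM) under these hypotheses is
$$\sqrt2\,e^{-\pi/(3\sqrt3)}\sqrt{R/L}+O(1/L)\qquad (LR\to\infty).$$
If the Lipschitz condition is dropped, the optimal radius is $R/2$ for continuously differentiable scalar equations, and it lies between $2R/7$ and $R/2$ in complex Banach spaces. In the real Hölder case we determine its order of magnitude.

## 1. INTRODUCTION

Let $\mathcal X$ and $\mathcal Y$ be Banach spaces, let $\mathcal D\subseteq\mathcal X$ be open and convex, and let $F:\mathcal D\to\mathcal Y$ be continuously Fréchet-differentiable. We wish to approximate a solution $x^*$ of
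$$F(x)=0 \tag{1.1}$$
at which $F'(x^*)$ is invertible. Newton's method (NM) iterates the map
$$N(x)=x-F'(x)^{-1}F(x). \tag{1.2}$$
The Newton-type method (NTM), which goes back to Traub [14], uses each derivative twice. It iterates
$$T(x)=N(x)-F'(x)^{-1}F(N(x)). \tag{1.3}$$
We write $U(x^*,r)$ for the open ball of center $x^*$ and radius $r$. The *radius of convergence* of (NTM) for $F$ is the supremum of those $r$ for which (NTM) is well defined and converges to $x^*$ from every point of $U(x^*,r)$.

The usual hypotheses are, for $x,y\in\mathcal D$,
$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|, \tag{1.4}$$
$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|. \tag{1.5}$$
For (NM), Rheinboldt [10] and Traub and Woźniakowski [15] obtained the radius $2/(3L)$, and Argyros [1] obtained $r_A=2/(2L_0+L)$. Optimal radii under majorant conditions are given in [6]. Argyros and Hilout [3] derived a radius $r^c$ for (NTM) under Hölder versions of (1.4) and (1.5). They compared the two methods and found $r^c<r_A$ in each of their examples. More general frozen methods are analyzed in [2].

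The comparison in [3] is between two lower estimates, and both may be far below the actual radii. We ask instead: *if (NM) is known to work on a large ball for a given equation, on how large a ball must (NTM) work for that equation?*

Convergence of (NM) with no rate is not enough (Example 4.3). We therefore take as our hypothesis the usual conclusion of a local theorem for (NM):
$$U(x^*,R)\subseteq\mathcal D,\quad F'(x)\text{ is invertible and }\ \|N(x)-x^*\|\le\frac{\|x-x^*\|^2}{R}\ \text{ on }U(x^*,R). \tag{1.6}$$
Conditions (1.4) and (1.5) give (1.6) with $R=r_A$, provided that this ball lies in $\mathcal D$. Condition (1.6) also follows from the affine covariant condition of Deuflhard and Potra [5], and it may hold with $R$ much larger than $1/L$. In a complex space, Schwarz's lemma shows that (1.6) holds as soon as $N$ is defined on $U(x^*,R)$ and maps this ball into itself.

Set
$$\kappa=\sqrt2\,e^{-\pi/(3\sqrt3)}=0.7725\ldots \tag{1.7}$$
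We prove the following.

* Under (1.4) and (1.6), the radius of (NTM) is at least $\kappa\sqrt{R/L}-5/L$ in every Banach space.
* In every real Banach space of dimension at least two, and for all large $LR$, this is optimal up to $O(1/L)$. There is an operator satisfying (1.4) and (1.6) for which (NM) converges from every point of the space, while (NTM) has a 2-cycle at distance at most $\kappa\sqrt{R/L}+O(1/L)$ from $x^*$.
* Under (1.6) alone, the radius is at least $R/2$ for scalar equations, which is optimal. It is at least $2R/7$ in complex Banach spaces.

We have not found this question in the literature. Manton [9] characterizes local quadratic convergence of (NM), but does not study radii. Tight worst-case bounds for univariate Newton methods are obtained in [11], and the topology of the basins of (NM) and (NTM) for complex polynomials is studied in [4].

Two of our tools are classical. One is the continuous Newton method [7], whose limit formula in Lemma 2.1 is familiar from the theory of starlike maps [13]. The other is Landau's device [8] of bounding a first derivative by the function and its second derivative. The new step is to apply this device continuously along a *pair* of Newton trajectories. This produces the constant $\kappa$, which is out of reach of the Banach lemma and (1.5); see Remark 3.3.

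The convergence results are proved in Section 2 and their optimality in Section 3. Section 4 is devoted to examples.

## 2. LOCAL CONVERGENCE ANALYSIS OF (NTM)

We begin with two auxiliary functions. The solution of $\xi''+\xi'+\xi=0$ with $\xi(0)=0$ and $\xi'(0)=\sqrt2$ is
$$\xi(\tau)=\tfrac{2\sqrt2}{\sqrt3}\,e^{-\tau/2}\sin\tfrac{\sqrt3\,\tau}{2}.$$
It increases on $[0,2\pi/(3\sqrt3)]$ from $0$ to its maximum $\kappa$. Define $S$ and $\sigma$ on $[0,\kappa]$ by $S(\xi(\tau))=\xi'(\tau)$ and $\sigma=S^2/2$. Then
$$\sigma'=SS'=-(S+\xi)\ \text{ on }[0,\kappa),\qquad S(0)=\sqrt2,\qquad S(\kappa)=0. \tag{2.1}$$
Thus $\sigma$ decreases from $1$ to $0$. Since $(S+\xi)'=-\xi/S\le0$, we have $\kappa\le S+\xi\le\sqrt2$, and so
$$\sigma(\xi)\ge\kappa(\kappa-\xi). \tag{2.2}$$

For any $\ell>0$ we may replace $F$ by $x\mapsto\ell^{-1}F'(x^*)^{-1}F(x^*+\ell x)$. This only translates and rescales the iterates. In the proofs and lemmas we therefore assume that $\mathcal Y=\mathcal X$, $x^*=0$ and $F'(0)=I$.

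We shall also use an elementary fact. If a $C^1$ curve satisfies $w'=\alpha w+n$, with $\alpha$ real and continuous, then $\|w\|$ is locally Lipschitz and
$$\big|\,\|w\|'-\alpha\|w\|\,\big|\le\|n\|\quad\text{a.e.} \tag{2.3}$$
To see this, multiply $w$ by $\exp(-\int\alpha)$.

The first lemma is stated for an exponent $p\in(0,1]$. The corresponding form of (1.6) has the estimate
$$\|N(x)-x^*\|\le\|x-x^*\|^{1+p}/R^p\quad\text{on }U(x^*,R). \tag{2.4}$$

**Lemma 2.1.** *Assume (1.6) in the form (2.4), and let $0<r=\|x\|<R$. There is a solution $z$ of $z'=-z+N(z)$, $z(0)=x$, on $[0,\infty)$ such that $W(t)=e^tz(t)$ satisfies*
$$\|W'\|\le\frac{e^{-pt}\|W\|^{1+p}}{R^p},\qquad \|W(t)\|\le \frac{r}{\big(1-(1-e^{-pt})(r/R)^p\big)^{1/p}},\qquad \lim_{t\to\infty}W(t)=F(x). \tag{2.5}$$
*Moreover,*
$$\|F(x)-x\|\le r\big((1-(r/R)^p)^{-1/p}-1\big). \tag{2.6}$$

*Proof.* The inverse function theorem gives, for small $t$, a $C^1$ curve with $z(0)=x$ and $F(z(t))=e^{-t}F(x)$. Differentiation yields $z'=-z+N(z)$. By (2.3) and (2.4), $\|z\|$ is nonincreasing and $\|z'\|\le2r$. Hence $z$ has a limit in $U(0,R)$ at any finite endpoint, and it continues to $[0,\infty)$.

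The first estimate in (2.5) follows from $W'=e^tN(z)$. The right side $w(t)$ of the second solves $w'=e^{-pt}w^{1+p}/R^p$, $w(0)=r$. By comparison, $\|W\|\le w$ and $\|W'\|\le w'$. As $w$ is bounded, $z(t)\to0$ and $F(x)=e^tF(z(t))=W(t)+o(1)$. Finally, $\|F(x)-x\|\le w(\infty)-r$. □

Under (1.4) and (1.6) we choose $\ell=\sqrt{R/L}$. After this scaling,
$$L=R=1/\varepsilon, \tag{2.7}$$
where $\varepsilon$ is the original value of $(LR)^{-1/2}$. The next estimate is the basis of our main result.

**Lemma 2.2.** *Assume (1.4), (1.6) and (2.7), with $\varepsilon<1/3$. If $0<\xi_0<\kappa$ and $\|x\|\le(1-3\varepsilon)\xi_0$, then*
$$\|F'(x)^{-1}\|\le1/\sigma(\xi_0).$$

*Proof.* For $t\ge0$ set
$$\xi=\xi_0e^{-t},\qquad s=S(\xi),\qquad \underline d=\varepsilon\xi s,\qquad \mu=\underline d'+\underline d+\varepsilon\xi^2 .$$
In this proof, primes on functions of $t$ denote derivatives in $t$. By (2.1), $ss'=\xi(s+\xi)$. Hence $s'>0$ and $\mu=\varepsilon\xi(s'+\xi)>0$.

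Fix a unit vector $v$. We let two points follow the continuous Newton method while being pushed apart at speed $\mu$:
$$z_\pm'=-z_\pm+N(z_\pm)\pm\frac{\mu}{d}\,w,\qquad z_\pm(0)=x\pm\underline d(0)v, \tag{2.8}$$
where $w=(z_+-z_-)/2$ and $d=\|w\|$. The right side is locally Lipschitz for distinct $z_\pm\in U(0,R)$, so a local solution exists.

We first confine the two points. As long as $\|z_\pm\|\le\xi$, we have
$$\|(e^tz_\pm)'\|\le e^t(\varepsilon\xi^2+\mu)=\varepsilon\xi_0(s'+2\xi).$$
Since $\sqrt2+2\kappa<3$, it follows that
$$e^t\|z_\pm(t)\|\le\|x\|+\varepsilon\xi_0s(0)+\varepsilon\xi_0\big(\sqrt2-s(0)+2\xi_0\big)<\xi_0.$$
This strict inequality also holds at $t=0$. By continuity, $\|z_\pm\|<\xi$ on the whole interval of existence.

Next, $w'=(\mu/d-1)w+\frac12(N(z_+)-N(z_-))$, so (2.3) gives
$$d'\ge\mu-d-\varepsilon\xi^2\quad\text{a.e.} \tag{2.9}$$
The function $\underline d$ satisfies (2.9) with equality, and $d(0)=\underline d(0)$. Hence $d\ge\underline d>0$. These bounds, together with the boundedness of $z_\pm'$ on bounded intervals, show that the solution exists for all $t\ge0$.

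Let $m=(z_++z_-)/2$ and
$$\Delta=\tfrac12\big(F(z_+)-F(z_-)\big)=\tfrac12\int_0^1\big(F'(m+\theta w)+F'(m-\theta w)\big)w\,d\theta .$$
By (1.4),
$$\big\|\tfrac12(F'(z_+)+F'(z_-))w-\Delta\big\|\le\frac{d^2}{2\varepsilon},\qquad \|F'(m)w-\Delta\|\le\frac{d^2}{2\varepsilon}. \tag{2.10}$$
Since $F'(z)(-z+N(z))=-F(z)$, system (2.8) gives
$$\Delta'=-\Delta+\frac\mu{2d}\big(F'(z_+)+F'(z_-)\big)w=\Big(\frac\mu d-1\Big)\Delta+E,\qquad\|E\|\le\frac{\mu d}{2\varepsilon}.$$
Put $q=\|\Delta\|/d$. From (2.3), (2.9) and $d\ge\underline d$ we obtain
$$q'\le\frac{\varepsilon\xi^2}{d}\,q+\frac\mu{2\varepsilon}\le\frac\xi s\,q+\frac\mu{2\varepsilon}\quad\text{a.e.} \tag{2.11}$$

The function $Q=s^2/2+\underline d/(2\varepsilon)=s(s+\xi)/2$ satisfies the corresponding equation:
$$Q'=\xi(s+\xi)+\frac{\underline d'}{2\varepsilon}=\frac\xi s\,Q+\frac\mu{2\varepsilon}.$$
Therefore $(Q-q)'\ge(\xi/s)(Q-q)$ a.e. If $Q(0)>q(0)$, then $Q-q$ stays above a positive constant. This is impossible: $Q\to1$ by (2.1), and $q\to1$ because $z_\pm\to0$ and $F'(0)=I$.

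Thus $Q(0)\le q(0)$, and the second estimate in (2.10) gives
$$\sigma(\xi_0)+\frac{\underline d(0)}{2\varepsilon}=Q(0)\le q(0)\le\|F'(x)v\|+\frac{\underline d(0)}{2\varepsilon}.$$
The unit vector $v$ was arbitrary and $F'(x)$ is invertible, so the lemma follows. □

**Theorem 2.3.** *Assume (1.4) and (1.6), and suppose that*
$$\rho=\kappa\sqrt{R/L}-5/L>0 .$$
*Then, for every $x_0\in U(x^*,\rho)$, the sequence $\{x_n\}$ of (NTM) is well defined, stays in $U(x^*,\rho)$ and converges to $x^*$. Moreover,*
$$\|x_{n+1}-x^*\|\le\frac{\|x_n-x^*\|^2}{\kappa\sqrt{R/L}}. \tag{2.12}$$

*Proof.* Under (2.7) we have $\rho=\kappa-5\varepsilon$, so $\varepsilon<1/3$. Take $\xi_0=\kappa-\frac52\varepsilon$. Then $(1-3\varepsilon)\xi_0\ge\rho$, and (2.2) gives $\sigma(\xi_0)\ge\frac52\kappa\varepsilon$.

Let $r=\|x\|<\rho$ and $y=N(x)$, so that $\|y\|\le\varepsilon r^2$. By (1.4),
$$\|F(y)-y\|\le\frac{\|y\|^2}{2\varepsilon}\le\frac{\kappa^2}2\|y\|\le0.3\|y\|.$$
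Lemma 2.2 and $\sigma\le1$ now give
$$\|T(x)\|\le\|y\|+\frac{1.3\|y\|}{\sigma(\xi_0)}\le\frac{2.3\,\varepsilon r^2}{2.5\,\kappa\varepsilon}\le\frac{r^2}\kappa .$$
Since $\rho<\kappa$, induction completes the proof. □

Near $x^*$ the convergence is of order three, as in [3]. In two settings the constant $L$ is not needed at all.

**Theorem 2.4.** *Assume (1.6) only, and write $r=\|x-x^*\|$.*

(a) *If $\mathcal X=\mathcal Y=\mathbb R$ or $\mathbb C$, then*
$$|T(x)-x^*|\le\frac{2r^3}{R(R-r)}\qquad(r<R).$$
*Hence (NTM) converges on $U(x^*,R/2)$.*

(b) *If $\mathcal X$ and $\mathcal Y$ are complex Banach spaces and $F$ is complex differentiable, then*
$$\|T(x)-x^*\|\le12\,r^3/R^2\qquad(r\le 2R/7).$$
*Hence (NTM) converges on $U(x^*,2R/7)$.*

(c) *In every real or complex Banach space $\mathcal X\neq\{0\}$, there is an operator satisfying (1.6), complex differentiable in the complex case, for which $T$ has a fixed point at distance $R/2$ from $x^*$.*

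*Proof.* Scale so that $R=1$. Let $x\ne0$ and $y=N(x)$. By (2.6),
$$\|y\|\le r^2,\qquad\|F(y)-y\|\le\frac{r^2}{1-r^2}\|y\|. \tag{2.13}$$

(a) We have $F(x)\neq0$, since $N(x)\ne x$. So $W$ does not vanish, and (2.5) gives $|(1/W)'|\le e^{-t}$. Integration yields $|x/F(x)-1|\le r$. (In the complex case this is a classical inequality for starlike functions of order $1/2$; see [12].)

If $y=0$, then $T(x)=0$. Otherwise, using $1/F'(x)=(x-y)/F(x)$, we write
$$T(x)=y\left(1-\Big(1-\frac yx\Big)\cdot\frac x{F(x)}\cdot\frac{F(y)}y\right).$$
The three factors differ from $1$ by at most $r$, $r$ and $r^2/(1-r^2)$, respectively. Consequently
$$|T(x)|\le r^2\left(\frac{(1+r)^2}{1-r^2}-1\right)=\frac{2r^3}{1-r}.$$

(b) The map $N$ is holomorphic. Cauchy's estimate on discs of radius $\|z\|$ gives $\|N'(z)\|\le4\|z\|$ for $\|z\|<1/2$. Differentiating $F'(z)(z-N(z))=F(z)$ gives
$$F''(z)(z-N(z),\cdot)=F'(z)N'(z).$$
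Along the curve of Lemma 2.1, the operator $M(t)=F'(z(t))^{-1}$ therefore satisfies $M'=N'(z)M$ and $M(\infty)=I$. By (2.5), $\int_0^\infty\|z\|\,dt\le-\log(1-r)$. Gronwall's inequality yields
$$\|M(0)-I\|\le(1-r)^{-4}-1.$$
Since $T(x)=(I-M(0))y+M(0)(y-F(y))$, estimate (2.13) gives
$$\|T(x)\|\le r^3\cdot\frac1r\left(\frac1{(1-r)^4(1-r^2)}-1\right).$$
The factor multiplying $r^3$ increases with $r$ and is less than $12$ at $r=2/7$. Finally, $12(2/7)^2<1$.

(c) Choose a unit vector $v$ and a functional $\varphi$ of norm one with $\varphi(v)=1$. Let $F(x)=x/(1+\varphi(x))$ on $U(0,1)$. Then $F'(x)$ is invertible and $N(x)=-\varphi(x)x$, so (1.6) holds. Moreover, $T(tv)=2t^3v/(1-t)$, and hence $T(v/2)=v/2$. □

**Remark 2.5.** On the real line, replace $x/(1+x)$ by its tangent at $-1/4$ for $x\le-1/4$. This preserves (1.6) and the fixed point $1/2$, and (1.4) then holds with $L=128/27$. So $R/2$ remains optimal on $\mathbb R$ under (1.4) and (1.6) whenever $LR\ge128/27$.

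## 3. OPTIMALITY OF THE RADIUS

We first construct a function that realizes the extremal behavior in Lemma 2.2. Subscripts denote partial derivatives.

**Lemma 3.1.** *There is a $C^1$ function $G(\xi,s)$ on $[0,\kappa)\times\mathbb R$, with Lipschitz gradient, such that*

(i) *$G(\xi,s)=s$ if $\xi=0$ or $|s|\ge5$;*

(ii) *$\sigma(\xi)=G_s(\xi,0)\le G_s(\xi,s)\le2$;*

(iii) *$|G_\xi|\le G_s$;*

(iv) *$|G_{ss}|\le\xi$ a.e.*

*Proof.* The function $\tau\mapsto S(\tau)-\tau$ decreases from $\sqrt2$ to $-\kappa$ on $[0,\kappa]$. Define $\Gamma$ on $[-\kappa,\infty)$ by
$$\Gamma(S(\tau)-\tau)=\tfrac12S(\tau)^2(S(\tau)+\tau),\qquad\Gamma(w)=w\ \ (w\ge\sqrt2).$$
Differentiating twice and using (2.1), we find
$$\Gamma'(S(\tau)-\tau)=\sigma(\tau)+\tau S(\tau),\qquad\Gamma''(S(\tau)-\tau)=\tau. \tag{3.1}$$
Thus $\Gamma$ is $C^2$ and convex, with $0\le\Gamma'\le1$.

Let $\chi$ be the $C^1$ function on $[3,\infty)$ with $\chi''=-1$ on $(3,4)$, $\chi''=1$ on $(4,5)$, and $\chi=0$ on $[5,\infty)$. Then $\chi(3)=1$, $\chi'(3)=0$ and $-1\le\chi'\le0$. Define $G$ to be odd in $s$, with
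$$G(\xi,s)=\begin{cases}\sigma(\xi)s+\xi s^2/2,&0\le s\le S(\xi),\\ \Gamma(s-\xi),&S(\xi)\le s\le3,\\ s-\xi\chi(s),&s\ge3.\end{cases}$$
By (2.1), (3.1) and $3-\kappa>\sqrt2$, the values and gradients agree at $s=0$, $s=S(\xi)$ and $s=3$.

In the first region,
$$G_{ss}=\xi,\qquad G_{\xi s}=s-S-\xi,\qquad G_{\xi\xi}=\xi s/S,$$
and all three are bounded. There we also have $G_\xi\le0$ and $G_s+G_\xi=(S-s)^2/2\ge0$.

In the second region, $G_\xi=-G_s$ and $0\le\Gamma''(s-\xi)\le\xi$ by (3.1).

In the third region, $|G_\xi|\le1\le G_s\le1+\kappa$ and $|G_{ss}|\le\xi$, and the other second derivatives are bounded.

In particular, $G_s$ is nondecreasing in $s$ on $[0,3]$ and equals $1$ at $s=3$. All the assertions follow. □

**Theorem 3.2.** *There is an absolute constant $C\ge1$ with the following property. Let $\mathcal X$ be a real Banach space of dimension at least two, and let $LR\ge100C^2$. Then there is an operator $F:\mathcal X\to\mathcal X$ satisfying (1.4) and (1.6) such that*

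(a) *(NM) converges to $x^*$ from every point of $\mathcal X$;*

(b) *(NTM) has a 2-cycle whose points lie at distance at most $\kappa\sqrt{R/L}+2C/L$ from $x^*$.*

*Proof.* We use the scaling (2.7).

*Step 1: a function of two variables.* Let $\varepsilon\le\delta\le1/10$, and set $a_0=\delta+\kappa/(1-\delta)$. Then $a_0\le\kappa+2\delta<1$. Since $\sigma$ decreases from $1$ to $0$, there is $\xi_1\in(0,\kappa)$ such that $\sigma_1=\sigma(\xi_1)$ satisfies
$$\sigma_1=\varepsilon\delta a_0(1-\sigma_1)^2. \tag{3.2}$$

Define a $C^1$ function $\psi$ as follows. It vanishes outside $[0,2a_0]$ and is symmetric about $a_0$. Its derivative rises linearly from $0$ to $(1-\delta)\xi_1/\kappa$ on $[0,\delta]$, is constant on $[\delta,a_0-\delta]$, and falls linearly to $0$ on $[a_0-\delta,a_0]$. Then
$$0\le\psi\le\psi(a_0)=\xi_1,\qquad|\psi'|\le1-\delta,\qquad|\psi''|\le1/\delta .$$
In particular, $\psi(a)\le(1-\delta)a$ for $a\ge0$.

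Put $u(\xi,s)=G(\xi,s)-s$ and $\beta(a)=\delta\sigma_1(a_0-a)$. Define
$$h(a,b)=\varepsilon a\,u\big(\psi(a),\,s-\beta(a)\big),\qquad s=\frac b{\varepsilon a},$$
for $0<a<2a_0$, and $h=0$ elsewhere. By (i), $h$ is supported in the cone $|b|\le6\varepsilon a$. Evaluating $u$, $G$ and their derivatives at $(\psi(a),s-\beta(a))$, we have
$$h_b=u_s,\qquad h_a=\varepsilon\big(u-su_s+a(\psi'u_\xi-\beta'u_s)\big), \tag{3.3}$$
$$ah_a+bh_b-h=\varepsilon a^2\big(\psi'G_\xi+\delta\sigma_1u_s\big). \tag{3.4}$$
Since $u(0,\cdot)=0$ and $\nabla u$ is Lipschitz, $u$ and $u_s$ are $O(\psi)$, and $u_\xi$ is bounded. Hence $h$ and $\nabla h$ tend to zero uniformly as $a\to0$ and as $a\to2a_0$. So $h\in C^1(\mathbb R^2)$.

By (iv), almost everywhere
$$|h_{bb}|=\frac{|u_{ss}|}{\varepsilon a}\le\frac{1-\delta}\varepsilon,\qquad h_{ab}=\psi'u_{\xi s}-\Big(\frac sa+\beta'\Big)u_{ss}.$$
On the support of $h$ we have $|s|\le6$, and both $u_s$ and $u_{ss}$ are $O(a)$. Thus $h_{ab}=O(1)$.

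When $h_a/\varepsilon$ is differentiated in $a$, each factor $s/a$ is multiplied by $u_s$, $u_{ss}$ or $a$. Every term is therefore bounded, except $a\psi''u_\xi=O(1/\delta)$. Hence $h_{aa}=O(\varepsilon/\delta)=O(1)$.

All the implied constants are absolute. So there is $C\ge1$, independent of $\varepsilon$ and $\delta$, with $|h_{aa}|+2|h_{ab}|\le C$. We now choose $\delta=C\varepsilon$, which is admissible because $LR\ge100C^2$. Then
$$|h_{aa}|+2|h_{ab}|+|h_{bb}|\le1/\varepsilon\quad\text{a.e.} \tag{3.5}$$

*Step 2: the operator.* By Auerbach's lemma and the Hahn–Banach theorem, there are unit vectors $v_1,v_2$ and functionals $\varphi_1,\varphi_2$ of norm one with $\varphi_i(v_j)=\delta_{ij}$. Write $a=\varphi_1(x)$ and $b=\varphi_2(x)$, and set
$$F(x)=x+h(a,b)\,v_2+h(b,a)\,v_1 .$$
Then $F(0)=0$ and $F'(0)=I$. The cones $|b|\le6\varepsilon a$ and $|a|\le6\varepsilon b$ meet only at the origin of $\mathbb R^2$. Near any other point $(a,b)$, at most one of the two nonlinear terms is present. Since $\max(|a|,|b|)\le\|x\|$, estimate (3.5) and the continuity of $F'$ give (1.4) with $L=1/\varepsilon$.

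Suppose that $(a,b)$ lies in the first cone and $0<a<2a_0$. Then $F'(x)=I+(h_a\varphi_1+h_b\varphi_2)(\cdot)\,v_2$. By (ii), $1+h_b=G_s\ge\sigma_1>0$. So $F'(x)$ is invertible, and $F'(x)v_2=G_sv_2$. By (3.4),
$$N(x)=F'(x)^{-1}\big(F'(x)x-F(x)\big)=\varepsilon a^2\,\frac{\psi'G_\xi+\delta\sigma_1u_s}{G_s}\,v_2. \tag{3.6}$$
We have $|u_s|\le1$ by (ii) and $|G_\xi|\le G_s$ by (iii). The fraction in (3.6) therefore has modulus at most $(1-\delta)+\delta=1$.

The second cone is treated symmetrically. At all remaining points, $F'(x)=I$ and $N(x)=0$. Thus
$$\|N(x)\|\le\varepsilon\min(\|x\|,2)^2\qquad(x\in\mathcal X). \tag{3.7}$$
This proves (1.6). It also proves (a), since one Newton step from any point lands in $U(0,1/\varepsilon)$.

*Step 3: the cycle.* At $x=a_0v_1$ we have $s=\beta=\psi'=0$ and $G_s=\sigma_1$. By (3.6),
$$y=N(x)=-\varepsilon\delta a_0^2(1-\sigma_1)\,v_2.$$
This point lies outside both cones, so $F(y)=y$. Using (3.2), we obtain
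$$T(a_0v_1)=\Big(1-\frac1{\sigma_1}\Big)y=\frac{\varepsilon\delta a_0^2(1-\sigma_1)^2}{\sigma_1}\,v_2=a_0v_2 .$$
By symmetry, $T(a_0v_2)=a_0v_1$. Since $a_0\le\kappa+2C\varepsilon$, undoing the scaling gives (b). □

**Remark 3.3.** For the operators just constructed, $\xi_1\to\kappa$ as $\varepsilon\to0$. Take $a=\sqrt\delta$ and $x=av_1+\varepsilon a\beta(a)v_2$. By (2.1),
$$\|(F'(x)-I)v_2\|=1-\sigma(\psi(a))=(\sqrt2+o(1))\|x\|.$$
In the original units, this gives $1/L_0\le(1/\sqrt2+o(1))\sqrt{R/L}$. An analysis that inverts $F'(x)$ by the Banach lemma and (1.5), as in [1] and [3], is confined to $U(x^*,1/L_0)$. Since $\kappa>1/\sqrt2$, Theorem 2.3 goes beyond this ball for small $\varepsilon$.

We turn to the $p$-Hölder condition used in [3]:
$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|^p\qquad(x,y\in\mathcal D). \tag{3.8}$$

**Proposition 3.4.** *For $p\in(0,1]$, set*
$$\ell=R^{p/(1+p)}L^{-1/(p(1+p))}.$$
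*There are positive constants $k_p$ and $K_p$, depending only on $p$, with the following properties.*

(a) *If (3.8) holds, (1.6) holds in the form (2.4), and $LR^p\ge1$, then (NTM) converges on $U(x^*,k_p\ell)$.*

(b) *In every real Banach space of dimension at least two, and for all sufficiently large $LR^p$, some operator satisfying these hypotheses has a 2-cycle of (NTM) in $U(x^*,K_p\ell)$.*

*Proof.* (a) Let $\varepsilon=(LR^p)^{-1/(1+p)}\le1$. After scaling by $\ell$ we have $L=\varepsilon^{-p}$ and $R^p=1/\varepsilon$. By (2.6), there is a constant $A_p$ such that $\|F(x)-x\|\le A_p\varepsilon\|x\|^{1+p}$ for $\|x\|\le1/2$.

Let $0<r=\|x\|\le1/4$, let $\|v\|=1$, and put $d=\varepsilon r$. Taylor's formula between $x$ and $x+dv$ gives
$$d\,\|(F'(x)-I)v\|\le5A_p\varepsilon r^{1+p}+\varepsilon^{-p}d^{1+p}.$$
Hence $\|F'(x)-I\|\le B_pr^p$, with $B_p=5A_p+1$.

Choose $k_p\le1/4$ with $B_pk_p^p\le1/4$. For $r<k_p$ and $y=N(x)$, we have $\|y\|\le r$ and
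$$\|T(x)\|=\Big\|F'(x)^{-1}\int_0^1\big(F'(x)-F'(\theta y)\big)y\,d\theta\Big\|\le\tfrac43\cdot\tfrac12\,r .$$
This proves (a).

(b) Take the scaled operator of Theorem 3.2, whose cycle lies in $U(0,1)$. By (3.3), $\|F'(x)-I\|\le C'$ for an absolute constant $C'\ge1$. Since $F'$ is $(1/\varepsilon)$-Lipschitz, (3.8) holds with $L=2C'\varepsilon^{-p}$. By (3.7), estimate (2.4) holds with $R^p=1/(2\varepsilon)$.

As $\varepsilon\to0$, the product $LR^p=C'\varepsilon^{-1-p}$ takes all large values. Meanwhile $\ell^p=\frac12(C')^{-1/(1+p)}$ stays constant. A dilation now gives any pair $(L,R)$ with $LR^p$ large. □

## 4. APPLICATIONS

**Example 4.1.** Let $F(x)=e^x-1$ on $(-1,1)$, as in [3, Example 3.1]. Then
$$|N(x)|=|e^{-x}-1+x|\le(e-2)x^2,$$
so (1.6) holds with $R=1$. Theorem 2.4(a) gives the radius $0.5$ for (NTM). The values reported in [3] are $r^c=0.2571\ldots$ for (NTM) and $r_A=0.3249\ldots$ for (NM).

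**Example 4.2.** On $C[0,1]$ with the maximum norm, consider the operator of [3, Example 3.3]:
$$F(f)(x)=f(x)-5x\int_0^1\theta f(\theta)^3\,d\theta .$$
It extends holomorphically to complex-valued functions. For $r=\|f\|<1/\sqrt5$, the derivative is invertible and
$$N(f)(x)=-\frac{10x\int_0^1\theta f(\theta)^3\,d\theta}{1-15\int_0^1\theta^2f(\theta)^2\,d\theta},\qquad\|N(f)\|\le\frac{5r^3}{1-5r^2}.$$
Thus (1.6) holds with $R=1/\sqrt{10}$. Theorem 2.4(b) gives the radius $0.0903\ldots$, against $r^c=0.0452\ldots$ in [3].

**Example 4.3.** Let $F(x)=x-x^2/2$ on $[1-3/\sqrt5,\;1-1/\sqrt5]$, continued by its tangents to all of $\mathbb R$. Then $L=1$ and $|N(x)|\le0.62|x|$ everywhere, so (NM) converges globally.

However, $N$ sends the right endpoint of the interval to the left one, and $F$ takes the values $2/5$ and $-2/5$ at these points. Hence $1-1/\sqrt5$ is a fixed point of $T$. Global convergence of (NM) alone therefore guarantees no more than a constant multiple of $1/L$.

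The table lists the guaranteed radii of (NTM) under (1.4) and (1.6), in units of $1/L$ and rounded down.

**Comparison table**

| $LR$ | $10^2$ | $10^4$ | $10^6$ |
|---|---|---|---|
| Scalar equations, Theorem 2.4(a) | 50 | 5000 | 500000 |
| Complex spaces, Theorem 2.4(b) | 28.5 | 2857 | 285714 |
| Any Banach space, Theorem 2.3 | 2.72 | 72.2 | 767 |

## CONCLUSION

For scalar equations and in complex spaces, (NTM) inherits a fixed fraction of the radius $R$ on which (NM) satisfies (1.6). For real systems with a Lipschitz derivative and large $LR$, it inherits in the worst case only $\kappa$ times the geometric mean of $R$ and $1/L$, up to $O(1/L)$.

Two constants are left undetermined. One is the best fraction in complex spaces of dimension at least two, which lies in $[2/7,1/2]$. The other is the analogue of $\kappa$ for $p<1$.
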